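# Asymptotically minimax estimation of sphericity and spectral moments under random sampling from elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal shrinkage intensity of a regularized sample covariance matrix depends on the population covariance through its sphericity $\gamma$. We determine how accurately $\gamma$ can be estimated from $n$ independent observations of a $p$-variate elliptical distribution with unknown center and radial law. Let $n,p\to\infty$ at arbitrary relative rates, and exclude scatter matrices that, after trace normalization, lie within $O(n^{-1/2})$ of a scaled projection of bounded rank. The local minimax mean squared error is then asymptotically $8(\gamma_4-2\gamma\gamma_3+\gamma^3)/(np)+4\gamma^2/n^2$, where $\gamma_k$ is the $k$th spectral moment of the shape matrix. One estimator attains this value uniformly over all centers and radial laws, with no moment assumption. No estimator improves on it at any compound Gaussian law, even if the center and radial law are known. When $p/n\to c\in(0,\infty)$ and the spectrum is bounded and convergent, we obtain the exact local minimax risk of every polynomial spectral functional of the shape matrix. In that regime we also prove that, under Gaussian sampling, every regular estimator that is asymptotically an analytic linear spectral statistic is efficient.

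## I. Introduction

Shrinkage estimators of large covariance matrices are tuned by estimating a few functionals of the population spectrum. We consider independent and identically distributed (i.i.d.) observations

$$
\mathbf x_i=\boldsymbol\mu+r_i\boldsymbol\Sigma^{1/2}\mathbf u_i\in\mathbb R^p,\qquad i=1,\dots,n. \tag{1}
$$

Here $\boldsymbol\Sigma$ is positive definite, $\mathbf u_i$ is uniform on the unit sphere, and $r_i>0$ is independent of $\mathbf u_i$ with an arbitrary *radial law*. The distribution is *compound Gaussian* if $\mathbf x_i-\boldsymbol\mu$ is a Gaussian vector times an independent positive scalar. The normal and multivariate $t$ laws are examples. The *shape matrix*, its *spectral moments* and the *sphericity* are

$$
\boldsymbol\Lambda=\frac{p\boldsymbol\Sigma}{\operatorname{tr}\boldsymbol\Sigma},\qquad \gamma_k=\frac{\operatorname{tr}\boldsymbol\Lambda^k}{p},\qquad \gamma=\gamma_2 .
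$$

Ollila and Raninen [1] showed that, for elliptical kurtosis $\kappa$, the optimal weight of the sample covariance matrix (SCM) in the Ledoit–Wolf estimator [2] is

$$
\beta_o=\frac{\gamma-1}{\gamma-1+\kappa(2\gamma+p)/n+(\gamma+p)/(n-1)}. \tag{2}
$$

They proposed two estimators of $\gamma$. Ell1 uses spatial signs and is robust. Ell2 extends Srivastava's estimator [3] and did better in their Gaussian simulations. Since neither was always preferable, they also suggested taking the smaller of the two. This leaves two questions: what is the best possible accuracy, and can one estimator reach it for every elliptical law?

Later work has mainly analyzed particular estimators; see the review [4]. Spatial signs are asymptotically unbiased when $\gamma=o(p)$ [5], and an approximate bias correction is available [6]. Estimating the center causes a further bias [7]. Second-order results for sign covariance matrices are known for proportional $p,n$ and bounded spectrum [8], [9]. Moment estimators for other sampling models appear in [10]–[12].

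Less is known about lower bounds. Efficiency theory covers fixed $p$ [13] and Gaussian models with $p=o(n)$ [14], [15]. For proportional $p,n$ there are optimal testing rates and power envelopes at the identity matrix [16], [17], and tests that are optimal among linear spectral statistics [18]. We know of no exact local minimax risk for these functionals at a general spectrum when $p/n$ does not vanish.

We show that the answer for the sphericity is

$$
\sigma^2(\boldsymbol\Sigma)=\frac{8(\gamma_4-2\gamma\gamma_3+\gamma^3)}{np}+\frac{4\gamma^2}{n^2}, \tag{3}
$$

whenever $n,p\to\infty$ and the nondegeneracy condition (A) below holds. The first term is the Gaussian Cramér–Rao bound. The second dominates when $p\gg n$ and the spectrum is bounded. Expression (3) is known as the Gaussian limiting variance of Srivastava's estimator [3]. What is new is that it is a local minimax bound for all estimators, and that it can be attained without knowing the center or the radial law.

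Section II proves the lower bound for $\gamma$. Section III proves a general efficiency theorem in the random matrix regime and evaluates the bound for polynomial functionals. Section IV constructs estimators that attain the bounds. Section V gives examples and returns to (2), and Section VI concludes.

*Notation:* We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_\nu$ is the $L^\nu$ norm of a random variable. The matrix $\mathbf R=\boldsymbol\Sigma/\operatorname{tr}\boldsymbol\Sigma$ has eigenvalues $\boldsymbol\rho=(\rho_1\ge\dots\ge\rho_p)$, and $m_k=\operatorname{tr}\mathbf R^k=\gamma_k/p^{k-1}$. Divided differences are denoted by $f[\lambda_1,\dots,\lambda_j]$. The letter $C$ is an absolute constant that may change between lines, and subscripts show any dependence.

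## II. Minimax lower bound for the sphericity

Put $\mathbf J=\operatorname{diag}(\boldsymbol\rho)-\boldsymbol\rho\boldsymbol\rho^\top$, so that $0\preceq\mathbf J\preceq\operatorname{diag}(\boldsymbol\rho)$. Let $\mathbf d=\mathbf J\boldsymbol\rho$, with entries $d_i=\rho_i(\rho_i-m_2)$, and let

$$
v=\|\mathbf d\|^2=m_4-2m_2m_3+m_2^3,\qquad s^2=\frac{\sigma^2}{p^2}=\frac{8v}{n}+\frac{4m_2^2}{n^2}.
$$

We consider sequences $(p,\boldsymbol\Sigma)$ indexed by $n\to\infty$ such that

$$
m_2^2/(ns)\to0. \tag{A}
$$

This holds if $\gamma=o(p)$, and also if $nv\to\infty$. If it fails, then along a subsequence $m_2$ is bounded below and $v=O(1/n)$. The formula for $d_i$ then places $\mathbf R$ within $O(n^{-1/2})$ of a scaled projection of bounded rank.

Considering $\rho_1\le2m_2$ and $\rho_1>2m_2$ separately gives $\rho_1^2\le4m_2^2+2\sqrt v$. Also, both $v$ and $m_4$ are at most $\rho_1^2m_2\le m_2^2$. Hence

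$$
s\le \frac{Cm_2}{\sqrt n},\qquad \frac{m_4}{n^2s^2}\le\frac{\rho_1^2}{ns}\le\frac{4m_2^2}{ns}+\frac1{\sqrt n}. \tag{4}
$$

We need a second-order information inequality of Bhattacharyya's type [19]. For an orthogonally invariant statistic, it involves only first derivatives in the eigenvalues.

**Lemma 1.** *Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ has distinct eigenvalues $\lambda_i$. Let $T$ be a bounded orthogonally invariant statistic with mean $\psi(\lambda_1,\dots,\lambda_p)$. Then*

$$
\operatorname{var}T\ge\frac2n\sum_i(\lambda_i\partial_i\psi)^2+\frac{2}{n(n+1)}\sum_{i<j}\Big(\lambda_i\lambda_j\frac{\partial_i\psi-\partial_j\psi}{\lambda_i-\lambda_j}\Big)^2 .
$$

*Proof.* Take $\boldsymbol\Sigma$ diagonal and put $z_{ai}=x_{ai}/\sqrt{\lambda_i}$. Differentiating the density gives $\lambda_i\partial_i\psi=\mathbb E[TU_i]$, where $U_i=\frac12\sum_a(z_{ai}^2-1)$.

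Now give coordinates $i$ and $j$ correlation $t$. By Mehler's formula, the coefficient of $t^2$ in the likelihood ratio is

$$
U_{ij}=\sum_{a<b}z_{ai}z_{aj}z_{bi}z_{bj}+\frac12\sum_a(z_{ai}^2-1)(z_{aj}^2-1).
$$

The eigenvalues $\lambda_i,\lambda_j$ move by $\pm t^2\lambda_i\lambda_j/(\lambda_i-\lambda_j)+O(t^4)$. Therefore

$$
\mathbb E[TU_{ij}]=\lambda_i\lambda_j\frac{\partial_i\psi-\partial_j\psi}{\lambda_i-\lambda_j}.
$$

The variables $U_i$ and $U_{ij}$ are centered and mutually orthogonal, with variances $n/2$ and $n(n+1)/2$. Bessel's inequality gives the claim. ∎

For $K>0$ and $0<\varepsilon<1$, let $\mathcal A_{K,\varepsilon}$ be the set of $\tilde{\boldsymbol\Sigma}$ whose parameters satisfy

$$
|\tilde\gamma-\gamma|\le K\sigma,\qquad|\tilde\sigma/\sigma-1|\le\varepsilon,\qquad\|\tilde{\boldsymbol\rho}-\boldsymbol\rho\|\le\varepsilon\|\boldsymbol\rho\|.
$$

The second constraint prevents a lower bound from coming from a harder matrix nearby.

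**Theorem 1.** *Let $n\to\infty$, with $p\ge2$ varying arbitrarily, and assume (A). Let the distribution be compound Gaussian with known center and radial law. Then*

$$
\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{\tilde{\boldsymbol\Sigma}\in\mathcal A_{K,\varepsilon}}\frac{\mathbb E_{\tilde{\boldsymbol\Sigma}}(\hat\gamma-\tilde\gamma)^2}{\sigma^2(\boldsymbol\Sigma)}\ge\Big(\frac K{K+2}\Big)^2 .
$$

*Proof.* A compound Gaussian sample can be generated from a Gaussian one without knowing $\boldsymbol\Sigma$. By convexity of the loss, it suffices to treat centered Gaussian data and nonrandomized estimators. Clipping to $[1,p]$ and averaging over the orthogonal group do not increase the maximal risk. So Lemma 1 applies to $T=\hat\gamma/p$.

We integrate the information inequality along a curve, following Hodges and Lehmann [20]. Start from distinct eigenvalues arbitrarily close to $\boldsymbol\rho$ and solve

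$$
\dot\rho_i=\frac4n(\mathbf J\mathbf d)_i+\frac4{n^2}\sum_{j\ne i}\frac{\rho_i^2\rho_j^2}{\rho_i-\rho_j}. \tag{5}
$$

This equation preserves $\sum_i\rho_i=1$. In the variables $\xi_i=1/\rho_i\ge1$ it has the form

$$
\dot\xi_i=\frac4{n^2}\sum_{j\ne i}\frac1{\xi_i-\xi_j}+\phi_t(\xi_i),
$$

where $\phi_t$ is Lipschitz on $[1,\infty)$ and bounded at $1$, uniformly in $t$. Thus $\sum_i\xi_i^2$ grows at most exponentially, and the derivative of $\sum_{i<j}\log|\xi_i-\xi_j|$ is bounded below. The solution therefore exists for all $t\ge0$, with positive, distinct eigenvalues in their original order.

We next show that the curve stays in $\mathcal A_{K,\varepsilon}$ up to time $t_1=K'/s(0)$, for any fixed $K'<K$. From (5),

$$
\dot m_2=s^2-4m_4/n^2. \tag{6}
$$

The Jacobian of $\boldsymbol\rho\mapsto\mathbf d$ has operator norm at most $5\rho_1$. So the first term of (5) contributes at most $40\rho_1^2v/n$ to $|\dot v|$. The second term contributes between $0$ and $C\rho_1^{k-2}m_2^2/n^2$ to $\dot m_k$ for $k=2,3,4$. Since $m_2\le\rho_1$ and $m_3\le\rho_1^2$, we obtain $|\dot v|\le C\rho_1^2s^2$. Consequently,

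$$
\Big|\frac{d}{dt}\log s\Big|\le Cs\Big(\frac{\rho_1^2}{ns}+\frac1n\Big),\qquad\Big|\frac d{dt}\log m_2\Big|\le\frac{Cs}{\sqrt n}.
$$

While $s$ and $m_2$ remain within a factor of two of their initial values, both right sides are $o(s(0))$, by (4) and (A). Hence both quantities change by a factor $1+o(1)$ on $[0,t_1]$. By (4) and (6), $m_2$ increases by $(K'+o(1))s(0)$.

Finally, consider the derivative of $\|\boldsymbol\rho(t)-\boldsymbol\rho(0)\|^2$. The first term of (5) contributes at most $Cm_2s/\sqrt n$. Because the order is preserved, the second contributes

$$
\frac8{n^2}\sum_{i<j}\rho_i^2\rho_j^2\Big(1-\frac{\rho_i(0)-\rho_j(0)}{\rho_i-\rho_j}\Big)\le s^2 .
$$

The squared distance is therefore at most $CKm_2/\sqrt n$. This verifies all three constraints for large $n$.

Take the eigenvalues of $\tilde{\boldsymbol\Sigma}$ to be $\lambda_i(t)=e^{a(t)}\rho_i(t)$, where $\dot a=4\boldsymbol\rho^\top\mathbf d/n$. Then

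$$
\dot\psi=\frac4n\sum_id_i\lambda_i\partial_i\psi+\frac4{n^2}\sum_{i<j}\rho_i\rho_j\,\lambda_i\lambda_j\frac{\partial_i\psi-\partial_j\psi}{\lambda_i-\lambda_j}.
$$

Lemma 1 and the Cauchy–Schwarz inequality give $\dot\psi^2\le(1+1/n)s^2\operatorname{var}T$.

Let $M^2$ be the maximal risk of $T$ as an estimator of $m_2$. On $[0,t_1]$, the mean $\psi$ increases by at most $(K'+o(1))M$. The bias at each endpoint is at most $M$ in absolute value. Hence $(K'+o(1))s(0)\le(K'+2+o(1))M$. Letting $K'\uparrow K$ completes the proof. ∎

The two terms of (5) correspond to those of (3). The first is the classical least favorable direction. The second is a repulsion between eigenvalues, which is hard to detect because the eigenvectors are unknown.

## III. Minimax lower bounds: the random matrix regime

We now treat more general functionals. Normalize $\operatorname{tr}\boldsymbol\Sigma=p$ at the center of the neighborhood, and assume:

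- **(R1)** $p/n\to c\in(0,\infty)$.
- **(R2)** The eigenvalues of $\boldsymbol\Lambda$ are bounded, and their empirical law $H_n$ converges weakly to $H$.

For centered Gaussian data, write $\mathbf S=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. Let $F^{c,H}$ be the Marčenko–Pastur law with population spectrum $H$, and let $\underline m$ be the Stieltjes transform of $cF^{c,H}+(1-c)\delta_0$. Near infinity, the map $w=-1/\underline m(z)$ has inverse

$$
z(w)=w+c\int\frac{\lambda w}{w-\lambda}\,dH(\lambda). \tag{7}
$$

Call $g$ *admissible* if it is real on, and analytic near, the interval

$$
\big[\,1_{\{c<1\}}(1-\sqrt c)^2\liminf\lambda_{\min}(\boldsymbol\Sigma),\ (1+\sqrt c)^2\limsup\lambda_{\max}(\boldsymbol\Sigma)\,\big].
$$

We use the theorem of Bai and Silverstein [21, Theorem 1.1]. For finitely many admissible $g$, the variables $\operatorname{tr}g(\mathbf S)-p\int g\,dF^{p/n,H_n}$ have a joint Gaussian limit. Its mean depends only on $c$, $H$ and the functions, and its covariance is

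$$
\mathcal C(g_1,g_2)=\frac2{(2\pi i)^2}\oint\!\!\oint\frac{g_1(z_1)g_2(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}\,d\underline m(z_1)\,d\underline m(z_2), \tag{8}
$$

with disjoint contours around the support of $F^{c,H}$.

Let $\mathcal B_{K,\varepsilon}$ be the set of $\tilde{\boldsymbol\Sigma}$ such that

$$
(1-\varepsilon)\boldsymbol\Sigma\preceq\tilde{\boldsymbol\Sigma}\preceq\boldsymbol\Sigma,\qquad \operatorname{rank}(\boldsymbol\Sigma-\tilde{\boldsymbol\Sigma})\le K.
$$

Every sequence in these sets has limiting spectrum $H$. Random low-rank alternatives to the identity were studied in [17]. The next lemma chooses their distribution so that the likelihood ratio is explicit at every $\boldsymbol\Sigma$.

**Lemma 2.** *Let $P_{\boldsymbol\Sigma}$ be the law of the Gaussian sample, and fix $\tau_1,\dots,\tau_K>0$. The probability law with density proportional to $\prod_l\det(\mathbf I+\tau_l\mathbf S)^{-1/2}$ with respect to $P_{\boldsymbol\Sigma}$ is a mixture $\int P_{\tilde{\boldsymbol\Sigma}}\,d\pi$. Under (R1) and (R2), there is $\tau_0>0$, depending on $\varepsilon$ but not on $K$, such that $\pi(\mathcal B_{K,\varepsilon})\to1$ whenever all $\tau_l\le\tau_0$.*

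*Proof.* Put $\tilde{\boldsymbol\Sigma}^{-1}=\boldsymbol\Sigma^{-1}+n^{-1}\sum_l\tau_l\mathbf g_l\mathbf g_l^\top$. Then

$$
\frac{dP_{\tilde{\boldsymbol\Sigma}}}{dP_{\boldsymbol\Sigma}}=\det(\boldsymbol\Sigma\tilde{\boldsymbol\Sigma}^{-1})^{n/2}\exp\Big(-\frac12\sum_l\tau_l\mathbf g_l^\top\mathbf S\mathbf g_l\Big).
$$

Give $(\mathbf g_1,\dots,\mathbf g_K)$ the standard Gaussian law reweighted by $\det(\boldsymbol\Sigma\tilde{\boldsymbol\Sigma}^{-1})^{-n/2}$. The determinants cancel, and Gaussian integration proves the first assertion.

Given the data, the $\mathbf g_l$ are independent $\mathcal N(\mathbf 0,(\mathbf I+\tau_l\mathbf S)^{-1})$ vectors. Their squared norms are at most $p+o_P(p)$, and their inner products are $o_P(p)$. So $\tilde{\boldsymbol\Sigma}^{-1}\preceq\boldsymbol\Sigma^{-1}+2c\tau_0\mathbf I$ with probability tending to one. Since $\boldsymbol\Sigma$ has bounded eigenvalues, a small $\tau_0$ suffices. ∎

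**Theorem 2.** *Assume (R1) and (R2), and fix $\varepsilon\in(0,1)$. Let $\theta_n$ be any real functional of the covariance matrix. Suppose that, for centered Gaussian data, a statistic $T_n$ has two properties.*

1. *Under $P_{\boldsymbol\Sigma}$, $T_n=\operatorname{tr}g(\mathbf S)+a_n+o_P(1)$ for an admissible $g$ and constants $a_n$.*
2. *(Regularity.) For every $K$ and every sequence $\tilde{\boldsymbol\Sigma}\in\mathcal B_{K,\varepsilon}$, $T_n-\theta_n(\tilde{\boldsymbol\Sigma})$ converges in law under $P_{\tilde{\boldsymbol\Sigma}}$ to the same $\mathcal N(0,V)$.*

*Then, for Gaussian data and hence for compound Gaussian data,*

$$
\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\tilde{\boldsymbol\Sigma}\in\mathcal B_{K,\varepsilon}}\mathbb E_{\tilde{\boldsymbol\Sigma}}\big(\hat\theta-\theta_n(\tilde{\boldsymbol\Sigma})\big)^2\ge V. \tag{9}
$$

*Proof.* We may assume $\theta_n(\boldsymbol\Sigma)=0$ and $V=\mathcal C(g,g)=1$. Let $\varphi_\tau(x)=-\frac12\log(1+\tau x)$. Reduce $\tau_0$ so that these functions, for $\tau\le\tau_0$, are analytic near a fixed closed disc containing the contours.

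Consider the uniform closure, on that disc, of the *integer* combinations of $\varphi_\tau$ with $0<\tau<\tau_0$. For every real $a$,

$$
\lfloor aM\rfloor(\varphi_{\tau+1/M}-\varphi_\tau)\to-\frac{ax}{2(1+\tau x)}\qquad(M\to\infty).
$$

The closure therefore contains the closed real span of the functions $x/(1+\tau x)$. Differentiating at $\tau=0$ shows that it contains every polynomial without constant term. By Runge's theorem and (8), for each $\delta>0$ there is an integer combination $\varphi=\sum_lk_l\varphi_{\tau_l}$ with $\mathcal C(\varphi-\delta g,\varphi-\delta g)$ arbitrarily small.

Put $\varphi_+=\sum_l|k_l|\varphi_{\tau_l}$ and fix a positive integer $K_0$. For integers $|j|\le K_0$, define

$$
\frac{dQ_j}{dP_{\boldsymbol\Sigma}}\propto\exp\{\operatorname{tr}(K_0\varphi_++j\varphi)(\mathbf S)\}.
$$

The coefficients $K_0|k_l|+jk_l$ are nonnegative integers. By Lemma 2, $Q_j$ is a mixture whose prior $\pi_j$ concentrates on $\mathcal B_{K,\varepsilon}$, with $K=2K_0\sum_l|k_l|$.

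As a function of the standardized data, $\log\det(\mathbf I+\tau\mathbf S)$ has squared gradient norm at most $\tau\lambda_{\max}(\boldsymbol\Sigma)p/n$. Gaussian concentration makes the densities above uniformly integrable. We can therefore apply the same exponential tilts to the Gaussian limit in (8). This has two consequences.

- The likelihood ratios of $(Q_j)$ converge in law to those of the family $\mathcal N(j\,\mathcal C(\varphi,\varphi)^{1/2},1)$.
- Under $Q_j$, $T_n$ converges to $\mathcal N(b_j,1)$, where $b_j=K_0\mathcal C(g,\varphi_+)+j\,\mathcal C(g,\varphi)$.

Regularity gives

$$
\mathbb E_{Q_j}e^{itT_n}=e^{-t^2/2}\,\mathbb E_{\pi_j}e^{it\theta_n(\tilde{\boldsymbol\Sigma})}+o(1).
$$

Hence $\theta_n(\tilde{\boldsymbol\Sigma})\to b_j$ in $\pi_j$-probability.

Clip any estimator to a bounded interval with all $b_j$ in its interior. Its original maximal risk on $\mathcal B_{K,\varepsilon}$ is then at least the Bayes risk for estimating $b_j$ from $Q_j$ with $j$ uniform, minus $o(1)$. This Bayes risk is the expectation of a nonnegative continuous function of the likelihood ratios. By Fatou's lemma, its lower limit is at least the Bayes risk in the limiting normal family.

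As $\varphi\to\delta g$, the latter tends to the Bayes risk for a normal mean with unit variance and a uniform prior on $\delta\{-K_0,\dots,K_0\}$. Refining the grid and then widening its range makes this risk tend to one. ∎

For example, suppose that $c<1$ and the eigenvalues are bounded below. After centering, $\log\det\mathbf S-\log\det\boldsymbol\Sigma$ is a pivot with limit $\mathcal N(0,-2\log(1-c))$ [15]. Theorem 2 shows that this variance is a local minimax bound at every such $\boldsymbol\Sigma$. The Cramér–Rao inequality gives only $2c$.

For a polynomial $f$, define $\theta_f=\operatorname{tr}f(\boldsymbol\Lambda)$ and $f_0(x)=f(x)-x\int\lambda f'(\lambda)\,dH(\lambda)$.

**Theorem 3.** *Under (R1) and (R2), the bound (9) holds for $\theta_f$ with*

$$
V(f)=2\sum_{j\ge1}\frac{c^j}{j}\int\big(\lambda_1\cdots\lambda_j\,f_0'[\lambda_1,\dots,\lambda_j]\big)^2\,dH(\lambda_1)\cdots dH(\lambda_j). \tag{10}
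$$

*Proof.* Let $g$ be a polynomial with primitive $G$. Substituting (7) and integrating by parts on a large circle gives

$$
c\int g\,dF^{c,H}+(1-c)g(0)=\frac1{2\pi i}\oint\frac{G(z(w))}{w^2}\,dw .
$$

Differentiate with respect to $H$ in a direction $\dot H$ of total mass zero. The derivative of $\int g\,dF^{c,H}$ is $\int\bar g\,d\dot H$, where $\bar g(w)$ is the polynomial part of $g(z(w))$ at infinity. Since $z(w)=w+O(1)$, the map $g\mapsto\bar g$ is triangular with unit diagonal. Choose $g$ so that $\bar g=f_0$.

The same formula shows that the moments of $F^{c,H}$ are triangular polynomial functions of those of $H$, with a polynomial inverse. Apply this inverse, with $p/n$ in place of $c$, to the spectral moments of $\mathbf S$, and substitute the result into $\theta_f$. This is the moment method of [11]. By [21] and the delta method, the resulting statistic has property 1 of Theorem 2. Its limiting bias and variance depend only on $c$ and $H$. After subtracting that bias, it also has property 2, with $V=\mathcal C(g,g)$.

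In the variable $w$, the kernel in (8) is $dw_1dw_2/(w_1-w_2)^2$. We may subtract $dz_1dz_2/(z_1-z_2)^2$, whose integral against $g(z_1)g(z_2)$ vanishes. The difference is $\partial_{w_1}\partial_{w_2}$ applied to

$$
-\log\frac{z(w_1)-z(w_2)}{w_1-w_2}=\sum_{j\ge1}\frac{c^j}j\Big(\int\frac{\lambda^2\,dH(\lambda)}{(w_1-\lambda)(w_2-\lambda)}\Big)^j .
$$

Integrate by parts in both variables. Since $(g\circ z)'=f_0'+O(w^{-2})$,

$$
\frac1{2\pi i}\oint\frac{(g\circ z)'(w)\,dw}{\prod_{l\le j}(w-\lambda_l)}=f_0'[\lambda_1,\dots,\lambda_j],
$$

which yields (10). ∎

The term $j=1$ in (10) is the Cramér–Rao bound. For $f(x)=x^2$, the sum has two terms and equals $\lim p^2\sigma^2$, in agreement with Theorem 1.

## IV. Estimation of the sphericity and the spectral moments

We return to model (1), with unknown center and an arbitrary radial law. Dividing observations by their Euclidean norms causes a bias that depends on the whole spectrum. We divide instead by an estimated Mahalanobis norm of $q$ coordinates. The leading bias is then a known factor, which can be removed.

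### A. The estimator

Fix an integer $q\ge40$ and let $p\ge2q$. Write $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})$ with $\mathbf x^{(1)}\in\mathbb R^q$, and partition matrices accordingly. Form $q$ disjoint blocks of $N=\lfloor n/q\rfloor$ observations. Put $k=\lfloor N/q\rfloor$ and $L=N-3k$. In each block, proceed as follows.

1. From $2k$ observations, form $k$ disjoint pairwise differences of the $\mathbf x_i^{(1)}$. Let $\mathbf T$ be their Tyler M-estimator [22].
2. For each coordinate of $\mathbf T^{-1/2}\mathbf x^{(1)}$, let $P_k$ be its empirical law over the next $k$ observations. Estimate its center by a minimizer over $\xi$ of
$$
\sup_{0<t\le\infty}\Big|\sqrt{P_k([\xi-t,\xi])}-\sqrt{P_k([\xi,\xi+t])}\Big|.
$$
Multiply the vector of these estimates by $\mathbf T^{1/2}$ to obtain $\hat{\boldsymbol\mu}^{(1)}$.
3. Give the remaining $L$ observations the weights $w_i=\|\mathbf T^{-1/2}(\mathbf x_i^{(1)}-\hat{\boldsymbol\mu}^{(1)})\|^{-2}$. With $\bar{\mathbf x}_w$ their weighted mean, put $\mathbf W=\sum_iw_i(\mathbf x_i-\bar{\mathbf x}_w)(\mathbf x_i-\bar{\mathbf x}_w)^\top$.
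4. Put
$$
\mathbf W^*=\mathbf W-\frac2q\operatorname{diag}\big(\mathbf 0,\ \mathbf W_{22}-\mathbf W_{21}\mathbf W_{11}^{-1}\mathbf W_{12}\big),\qquad\hat{\mathbf R}=\frac{\mathbf W^*}{\operatorname{tr}\mathbf W^*}.
$$

Step 2 follows the idea of balancing interval counts used by Compton and Valiant [23]. From the block matrices $\hat{\mathbf R}_1,\dots,\hat{\mathbf R}_q$, define

$$
\hat\gamma_j=p^{j-1}\operatorname*{ave}_{a_1,\dots,a_j\text{ distinct}}\operatorname{tr}(\hat{\mathbf R}_{a_1}\cdots\hat{\mathbf R}_{a_j}),\qquad\hat\gamma=\hat\gamma_2. \tag{11}
$$

These are block versions of the U-statistics in [10], [12]. For $f(x)=\sum_jc_jx^j$, put $\hat\theta_f=p\sum_jc_j\hat\gamma_j$, with $\hat\gamma_0=1$.

In Lemmas 3–5, $q$ is fixed and $n\to\infty$. **All their bounds are uniform in $p\ge2q$, $\boldsymbol\mu$, $\boldsymbol\Sigma$ and the radial law.**

### B. The pilot estimates

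Write $\mathbf x=\boldsymbol\mu+\boldsymbol\Gamma\mathbf z$, where $\mathbf z$ is spherical, $\boldsymbol\Gamma$ is lower triangular and $\boldsymbol\Gamma\boldsymbol\Gamma^\top=\mathbf R$. Let $\mathbf T_0\propto\boldsymbol\Gamma_{11}^{-1}\mathbf T\boldsymbol\Gamma_{11}^{-\top}$ have determinant one, and let $\mathbf e=\boldsymbol\Gamma_{11}^{-1}(\hat{\boldsymbol\mu}^{(1)}-\boldsymbol\mu^{(1)})$.

For a new observation $\mathbf z$, put $h=\min(1,\|\mathbf e\|/\|\mathbf z^{(1)}\|)$. With $\mathbf u$ uniform on the unit sphere of $\mathbb R^q$, put

$$
\omega=\mathbb E_{\mathbf u}\frac1{\mathbf u^\top\mathbf T_0^{-1}\mathbf u},\qquad\boldsymbol\Delta=\frac q\omega\,\mathbb E_{\mathbf u}\frac{\mathbf u\mathbf u^\top}{\mathbf u^\top\mathbf T_0^{-1}\mathbf u}-\mathbf I .
$$

**Lemma 3.** *There is an event $\mathcal G$, determined by the observations of steps 1 and 2, with $\mathbb P(\mathcal G^c)=O(n^{-a})$ for every $a$. On this event,*

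$$
\|\mathbf T_0-\mathbf I\|=O(n^{-1/4}),\qquad\mathbb E[h^2\mid\mathbf e]\le n^{-3/5}.
$$

*Moreover, $\|\mathbb E[\boldsymbol\Delta\mid\mathcal G]\|=o(n^{-1/2})$. For large $n$ and all symmetric $\mathbf B$,*

$$
\mathbb E[\langle\boldsymbol\Delta,\mathbf B\rangle^2\mid\mathcal G]\le C\|\mathbf B\|^2/(qN).
$$

*Proof.* The standardized differences in step 1 have independent uniform directions $\mathbf u_i$. Thus $\mathbf T_0=e^{\mathbf A}$, where $\mathbf A$ minimizes $\operatorname{ave}_iq\log(\mathbf u_i^\top e^{-\mathbf A}\mathbf u_i)$ over traceless symmetric matrices.

This objective is convex along rays from zero and has bounded third derivatives near zero. Its expected Hessian at zero is $q/(q+2)$ times the identity. Its gradient there is $-\mathbf U$, where $\mathbf U=\operatorname{ave}_iq\mathbf u_i\mathbf u_i^\top-\mathbf I$ and $\mathbb E\|\mathbf U\|^2\le q^2/k$. By Hoeffding's inequality, the event

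$$
\mathcal G_1=\{\|\mathbf A\|\le2\|\mathbf U\|\le2k^{-1/4}\}
$$

has probability $1-O(n^{-a})$ for every $a$.

Expanding at zero gives $\boldsymbol\Delta=2\mathbf A/(q+2)+O(\|\mathbf A\|^2)$. Hence $\mathbb E[\|\boldsymbol\Delta\|^2;\mathcal G_1]\le16/k$ for large $k$. The matrix $\boldsymbol\Delta1_{\mathcal G_1}$ is traceless and its law is orthogonally invariant. It therefore has mean zero and isotropic covariance on a space of dimension at least $q^2/2$. This gives both assertions about $\boldsymbol\Delta$. They persist if we remove a further event of probability $O(n^{-a})$.

For step 2, condition on $\mathbf T$, and let $P$ be the law of one coordinate, translated to have center zero. Put $\epsilon=(\log k)/\sqrt k$. The relative Vapnik–Chervonenkis inequality [24, Theorem 5.1], applied to intervals $I$, gives

$$
\mathbb P\Big(\sup_I\big|\sqrt{P_k(I)}-\sqrt{P(I)}\big|>\epsilon\Big)\le Ck^2e^{-k\epsilon^2/4}.
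$$

Outside this event, the criterion of step 2 with $P$ in place of $P_k$ is at most $4\epsilon$ at the estimate $\xi$. By symmetry, assume $\xi>0$.

One coordinate of a uniform direction in $\mathbb R^3$ is uniform on $[-1,1]$. So $P$ is a mixture of uniform laws on $[-Z,Z]$, where $Z$ is a fixed multiple of the norm of a three-dimensional projection of $\mathbf z^{(1)}$. Let $G(t)=P([-t,t])=\mathbb E\min(1,t/Z)$, a concave function. For $t\ge\xi$, the two interval probabilities in the criterion differ by $G(\xi)-P([t-\xi,t+\xi])$. Conditioning on $Z$ gives

$$
\mathbb E[\min(1,\xi/Z);Z\le t-\xi]\le G(\xi)-P([t-\xi,t+\xi])\le8\epsilon\sqrt{G(t+\xi)}.
$$

Taking $t=\infty$ yields $G(\xi)\le8\epsilon$. Taking $t=(M+1)\xi$ with $M\ge1$ then yields

$$
\mathbb E\min(1,\xi^2/Z^2)\le8\epsilon\sqrt{8\epsilon(M+2)}+8\epsilon/M .
$$

For $M=\epsilon^{-1/3}$, the right side is $O(\epsilon^{4/3})=o(n^{-3/5})$. Since $\mathbf T_0$ is close to $\mathbf I$ on $\mathcal G_1$, summing over the $q$ coordinates bounds $\mathbb E[h^2\mid\mathbf e]$. ∎

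### C. The error of one block

Let $\mathbf G$ be a centered symmetric Gaussian matrix with $\mathbb E\langle\mathbf G,\mathbf A\rangle^2=2\|\mathbf A\|^2$ for symmetric $\mathbf A$. Put

$$
\mathbf G^\circ=\mathbf R^{1/2}\mathbf G\mathbf R^{1/2}-\langle\mathbf R,\mathbf G\rangle\mathbf R .
$$

The matrix $\mathbf G^\circ/\sqrt N$ has the covariance of the linearized error of a trace-normalized Gaussian SCM. One block nearly matches it in every direction.

**Lemma 4.** *There is a random scalar $\vartheta>0$ such that $\mathbf D=\vartheta(\hat{\mathbf R}-\mathbf R)$ satisfies the following, conditionally on $\mathcal G$. For large $n$ and all symmetric $\mathbf A$,*

$$
\langle\mathbb E\mathbf D,\mathbf A\rangle^2\le o(n^{-1})\,\mathbb E\langle\mathbf G^\circ,\mathbf A\rangle^2,\qquad\mathbb E\langle\mathbf D,\mathbf A\rangle^2\le\frac{1+C/\sqrt q}{N}\,\mathbb E\langle\mathbf G^\circ,\mathbf A\rangle^2 .
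$$

*Also, $\mathbb P(|\vartheta-1|>1/\log n)=o(n^{-q/5})$.*

*Proof.* Rescale the weights so that $w_i=1/(\mathbf y_i^\top\mathbf T_0^{-1}\mathbf y_i)$, where $\mathbf y_i=\mathbf z_i^{(1)}-\mathbf e$. This leaves $\hat{\mathbf R}$ unchanged. Define

$$
\mathbf M=\frac q{L\omega}\boldsymbol\Gamma^{-1}\mathbf W^*\boldsymbol\Gamma^{-\top},\qquad\vartheta=\langle\boldsymbol\Gamma^\top\boldsymbol\Gamma,\mathbf M\rangle .
$$

Then $\langle\mathbf D,\mathbf A\rangle=\langle\mathbf M,\mathbf B\rangle$, where $\mathbf B=\boldsymbol\Gamma^\top(\mathbf A-\langle\mathbf R,\mathbf A\rangle\mathbf I)\boldsymbol\Gamma$. This matrix is traceless, and $2\|\mathbf B\|^2=\mathbb E\langle\mathbf G^\circ,\mathbf A\rangle^2$. We may take $\|\mathbf B\|=1$, so that $|\operatorname{tr}\mathbf B_{22}|=|\operatorname{tr}\mathbf B_{11}|\le\sqrt q$.

Condition on pilot observations in $\mathcal G$. Put

$$
\mathbf a_i=\sqrt{w_i}\,\mathbf y_i,\qquad t_i=\frac{w_i\|\mathbf z_i^{(2)}\|^2}{p-q},\qquad\mathbf o_i=\sqrt{p-q}\,\frac{\mathbf z_i^{(2)}}{\|\mathbf z_i^{(2)}\|}.
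$$

The $\mathbf a_i$ are bounded. The $\mathbf o_i$ are independent and uniform on a sphere, independently of all $(\mathbf z_i^{(1)},t_i)$.

Given $\|\mathbf z_i\|$, the vector $\sqrt p\,\mathbf z_i^{(1)}/\|\mathbf z_i\|$ has a density bounded by $C_q$. Moreover, $t_i$ is at most four times its inverse squared distance from a fixed point. With $\nu=9q/20\ge18$, we have $2\nu<q$, and hence

$$
\|t_i\|_\nu\le C_q\quad\text{for every }\mathbf e. \tag{12}
$$

Step 4 commutes with congruence by $\boldsymbol\Gamma$. Consequently $\mathbf M=\frac q{L\omega}(\sum_i\mathbf Y_i-\mathbf E)$, where

$$
\mathbf Y_i=\begin{pmatrix}\mathbf a_i\mathbf a_i^\top&\sqrt{t_i}\,\mathbf a_i\mathbf o_i^\top\\ \sqrt{t_i}\,\mathbf o_i\mathbf a_i^\top&(1-\frac2q)t_i\mathbf o_i\mathbf o_i^\top\end{pmatrix},\qquad\mathbf E=\mathbf c\mathbf c^\top-\frac2q\sum_{l=0}^q\operatorname{diag}(\mathbf 0,\mathbf b_l\mathbf b_l^\top).
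$$

Here $\mathbf c=(\sum_iw_i)^{-1/2}\sum_iw_i(\mathbf y_i,\mathbf z_i^{(2)})$ comes from centering. The $\mathbf b_l$ come from the rank-$(q+1)$ projection in the weighted regression of $\mathbf z^{(2)}$ on $(1,\mathbf z^{(1)})$. Each $\mathbf b_l$, and also $\mathbf c^{(2)}$, has the form $\mathbf b=\sum_i\alpha_i\sqrt{t_i}\,\mathbf o_i$, for a unit vector $\boldsymbol\alpha$ that depends only on the $\mathbf z_i^{(1)}$.

*The remainder.* Given all $(\mathbf z_i^{(1)},t_i)$, such a vector $\mathbf b$ is spherical. Khintchine's inequality and (12) give

$$
\big\|\,\|\mathbf b\|^2/(p-q)\big\|_\nu\le C_q\big\|\max_it_i\big\|_\nu=O(n^{1/18}).
$$

To bound $\mathbf c^{(1)}$, let $\phi(\mathbf y)=\mathbf y/(\mathbf y^\top\mathbf T_0^{-1}\mathbf y)$ and $I=\{i:h_i\le1/2\}$. Then

$$
\|\phi(\mathbf y_i)-1_{\{i\in I\}}\phi(\mathbf z_i^{(1)})\|\le Ch_i\sqrt{w_i},\qquad\sum_iw_i\ge C^{-1}\sum_{i\in I}\|\mathbf z_i^{(1)}\|^{-2}.
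$$

The vectors $\phi(\mathbf z_i^{(1)})$ have independent symmetric signs, and $I$ does not depend on these signs. The inequalities of Khintchine and Cauchy–Schwarz therefore give

$$
\big\|\,\|\mathbf c^{(1)}\|^2\big\|_\nu\le C_q\Big(1+\Big\|\sum_ih_i^2\Big\|_\nu\Big)=O(n^{2/5}).
$$

The last step uses Lemma 3 and the independence of the bounded variables $h_i$.

For $\mathbf o$ uniform on the sphere of radius $\sqrt{p-q}$, we have $\mathbb E\mathbf o\mathbf o^\top=\mathbf I$ and $\mathbb E(\mathbf o^\top\mathbf B_{22}\mathbf o)^2\le q+2$. Also $\|\mathbf o^\top\mathbf P\mathbf o\|_\nu\le C_q\operatorname{tr}\mathbf P$ for $\mathbf P\succeq0$. Combining these bounds gives

$$
\|\langle\mathbf E,\mathbf B\rangle\|_2+\|\langle\mathbf E,\boldsymbol\Gamma^\top\boldsymbol\Gamma\rangle\|_\nu=O(n^{2/5}). \tag{13}
$$

*The mean.* The off-diagonal block of $\mathbb E\mathbf Y_i$ vanishes. If $\mathbf e=\mathbf 0$, then $\mathbf Y_i$ depends only on the direction of $\mathbf z_i$, so we may take $\mathbf z_i$ standard Gaussian. Then $\mathbb Et_i=\omega/(q-2)$, and

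$$
(q/\omega)\,\mathbb E\mathbf Y_i=\mathbf I+\operatorname{diag}(\boldsymbol\Delta,\mathbf 0). \tag{14}
$$

This is the purpose of step 4.

For general $\mathbf e$, symmetry lets us average the integrands at $\mathbf e$ and $-\mathbf e$. Use a second-order Taylor bound on $\{h_i\le1/2\}$ and the inequality $1\le4h_i^2$ elsewhere. The upper block of $\mathbb E\mathbf Y_i$ changes by $O(\mathbb Eh_i^2)$. By (12) and Hölder's inequality, $\mathbb Et_i$ changes by at most

$$
C\,\mathbb E\big[h_i^2\{t_i(\mathbf e)+t_i(-\mathbf e)+t_i(\mathbf 0)\}\big]\le C_q(\mathbb Eh_i^2)^{17/18}=o(n^{-1/2}).
$$

Thus (14) holds up to an error whose inner products with $\mathbf B$ and $\boldsymbol\Gamma^\top\boldsymbol\Gamma$ are $o(n^{-1/2})$.

*The variance.* By Lemma 3, replacing $(\mathbf e,\mathbf T_0)$ with $(\mathbf 0,\mathbf I)$ changes $(\mathbf a_i,t_i)$ by $o_P(1)$. By (12), it changes $\langle\mathbf Y_i,\mathbf B\rangle$ by $o(1)$ in $L^2$. After this replacement, with $\mathbf z$ standard Gaussian,

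$$
q\langle\mathbf Y_i,\mathbf B\rangle=\frac q{\|\mathbf z^{(1)}\|^2}\Big(\mathbf z^\top\mathbf B\mathbf z-\frac2q\mathbf z^{(2)\top}\mathbf B_{22}\mathbf z^{(2)}\Big).
$$

In $L^4$, the first factor is within $C/\sqrt q$ of one, and the subtracted term has norm at most $C/\sqrt q$. Since $\|\mathbf z^\top\mathbf B\mathbf z\|_2=\sqrt2$ and $\|\mathbf z^\top\mathbf B\mathbf z\|_4\le C$, the product has $L^2$ norm at most $\sqrt2+C/\sqrt q$.

The $\mathbf Y_i$ are conditionally i.i.d., and $\omega\to1$. Averaging over the pilot observations, with (13) and Lemma 3, gives

$$
\mathbb E\langle\mathbf M,\mathbf B\rangle=o(n^{-1/2}),\qquad\mathbb E\langle\mathbf M,\mathbf B\rangle^2\le\frac{2+C/\sqrt q}{L}+\frac C{qN}+o(n^{-1}).
$$

These imply the first two assertions.

Finally, $\langle\mathbf Y_i,\boldsymbol\Gamma^\top\boldsymbol\Gamma\rangle$ is bounded in $L^\nu$. By Rosenthal's inequality, (13) and (14), $\vartheta$ is conditionally within $O(n^{-1/2})$ in $L^\nu$ of a constant $1+O(n^{-1/4})$. Markov's inequality proves the last assertion, because $\nu/2>q/5$. ∎

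### D. Attainment of the bounds

Let $F(\mathbf R)=\operatorname{tr}f(p\mathbf R)$, where $f$ has degree $\ell\le q/2$. With independent copies $\mathbf G_j^\circ$ of $\mathbf G^\circ$, put

$$
V_n(F)=\sum_{j=1}^\ell\frac{\mathbb E\big(\partial^jF(\mathbf R)[\mathbf G_1^\circ,\dots,\mathbf G_j^\circ]\big)^2}{j!\,n^j}.
$$

**Lemma 5.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=o(n^{-q/5})$ such that, for large $n$,*

$$
\mathbb E[(\hat\theta_f-\theta_f)^2;\mathcal E]\le(1+C_\ell/\sqrt q)\,V_n(F).
$$

*Proof.* Let $\mathcal E$ be the event that $\mathcal G$ holds and $|\vartheta-1|\le1/\log n$ in every block. Condition on $\mathcal G$ in every block, which keeps the blocks independent. Multilinearity gives

$$
\hat\theta_f-\theta_f=\sum_{j=1}^\ell\frac1{j!}\operatorname*{ave}_{a_1<\dots<a_j}\frac{\partial^jF[\mathbf D_{a_1},\dots,\mathbf D_{a_j}]}{\vartheta_{a_1}\cdots\vartheta_{a_j}}.
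$$

Applying Lemma 4 to one argument at a time yields

$$
\mathbb E\big(\partial^jF[\mathbf D_{a_1},\dots,\mathbf D_{a_j}]\big)^2\le\Big(\frac{1+C/\sqrt q}{N}\Big)^j\,\mathbb E\big(\partial^jF[\mathbf G_1^\circ,\dots,\mathbf G_j^\circ]\big)^2 .
$$

The same bound holds with centered arguments. If any argument is replaced by its mean, the bound gains a factor $o(1)$.

The number of terms is fixed. On $\mathcal E$, we may therefore replace the denominators by one and center every $\mathbf D_a$, at an $L^2$ cost of $o(V_n(F)^{1/2})$. The centered terms are orthogonal for distinct sets of blocks, as in Hoeffding's decomposition. The $j$th average thus reduces the second moment by the factor $\binom qj$. Since $(j!)^2\binom qjN^j\ge j!\,n^j/(1+C_\ell/q)$ for large $n$, the claim follows. ∎

**Theorem 4.** *Consider model (1), with no assumption on the radial law.*

*(a) For each $q\ge40$ there is $n_0(q)$ such that, for all $n\ge n_0(q)$, $p\ge2q$, $\boldsymbol\mu$, $\boldsymbol\Sigma$ and radial laws,*

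$$
\mathbb E(\hat\gamma-\gamma)^2\le\Big(1+\frac C{\sqrt q}\Big)\Big(\sigma^2(\boldsymbol\Sigma)+\frac{4\gamma_4}{n^2p}\Big).
$$

*The term $4\gamma_4/(n^2p)$ is always at most $\sigma^2$, and it is $o(\sigma^2)$ under (A).*

*(b) Assume (R1) and (R2). If $f$ has degree $\ell$ and $q\ge\max(40,10\ell)$, then*

$$
\limsup_{n\to\infty}\ \sup_{\boldsymbol\mu,\ \text{radial law}}\mathbb E(\hat\theta_f-\theta_f)^2\le(1+C_\ell/\sqrt q)\,V(f).
$$

*Proof.* (a) Apply Lemma 5 to $F(\mathbf R)=\operatorname{tr}\mathbf R^2$, and work in an eigenbasis of $\mathbf R$. The entries of $\mathbf G^\circ$ above the diagonal are independent with variances $\rho_i\rho_j$. The diagonal is independent of them and has covariance $2\mathbf J^2$. Since $\operatorname{tr}\mathbf J^4\le m_4$,

$$
V_n(F)=\frac{8v}n+\frac{4(m_2^2-m_4)+8\operatorname{tr}\mathbf J^4}{n^2}\le s^2+\frac{4m_4}{n^2}.
$$

It remains to control $\mathcal E^c$ uniformly in $p$. We have $(1-2/q)\mathbf W\preceq\mathbf W^*\preceq\mathbf W$, and $\mathbf W$ is a positive combination of outer products of pairwise differences. Thus $0\le\hat\gamma/p\le4\max\cos^2\alpha$, where $\alpha$ ranges over at most $n^4$ angles between differences from distinct blocks. For independent standard Gaussian $\mathbf z,\tilde{\mathbf z}$, each $\cos^2\alpha$ has the law of

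$$
\frac{(\mathbf z^\top\mathbf R\tilde{\mathbf z})^2}{(\mathbf z^\top\mathbf R\mathbf z)(\tilde{\mathbf z}^\top\mathbf R\tilde{\mathbf z})}.
$$

We claim that $\mathbb E\cos^8\alpha\le Cm_2^4$. This is trivial if $\rho_1\ge1/40$. Otherwise, concavity of the logarithm gives $\mathbb Ee^{-t\mathbf z^\top\mathbf R\mathbf z}\le(1+t/20)^{-20}$, so $\mathbb E(\mathbf z^\top\mathbf R\mathbf z)^{-8}\le C$. The claim then follows from $\mathbb E(\mathbf z^\top\mathbf R\tilde{\mathbf z})^{16}\le Cm_2^8$ and the Cauchy–Schwarz inequality.

Hence $\mathbb E(\hat\gamma/p)^4\le Cn^4m_2^4$. Since $q\ge40$,

$$
\mathbb E[(\hat\gamma/p-m_2)^2;\mathcal E^c]\le Cn^2m_2^2\,\mathbb P(\mathcal E^c)^{1/2}=o(m_2^2/n^2).
$$

Multiplying by $p^2$ proves the bound. The statements about the extra term follow from $m_4\le m_2^2$ and (4).

(b) The error is always $O(p^\ell)$, so $\mathcal E^c$ contributes $o(1)$. We show that $V_n(F)\to V(f)$. Let $\lambda_i$ be the eigenvalues of $\boldsymbol\Lambda$. The term $j=1$ equals

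$$
\frac2n\sum_i\lambda_i^2\big(f'(\lambda_i)-\langle\mathbf R,f'(\boldsymbol\Lambda)\rangle\big)^2,
$$

which has the required limit.

For $j\ge2$, first omit the terms $\langle\mathbf R,\mathbf G_l\rangle\mathbf R$. Expanding monomials shows that the derivative equals

$$
\frac1j\sum_{\pi}\sum_{i_1,\dots,i_j}\lambda_{i_1}\cdots\lambda_{i_j}\,f_0'[\lambda_{i_1},\dots,\lambda_{i_j}]\,(\mathbf G_{\pi(1)})_{i_1i_2}\cdots(\mathbf G_{\pi(j)})_{i_ji_1},
$$

where $\pi$ runs over permutations. Tuples with repeated indices contribute $O(p^{j-1})$ to the second moment. Every other summand is correlated with exactly $2j$ summands, obtained by rotating and reflecting its cycle. Dividing by $j!\,n^j$ gives the $j$th term of (10) in the limit.

Each omitted factor $\langle\mathbf R,\mathbf G_l\rangle$ has variance $O(1/p)$. A form with $i\ge1$ remaining Gaussian matrix arguments has second moment $O(p^i)$, and one with none is $O(p)$. The omitted terms thus have second moment $O(p^{j-2})$ and are negligible. ∎

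Now take $n_0(q)$ increasing, and choose the largest $q$ with $n\ge n_0(q)$ and $p\ge2q$. This choice depends only on $n$ and $p$. If $n,p\to\infty$ and (A) holds, then (A) holds uniformly on $\mathcal A_{K,\varepsilon}$. Theorems 1 and 4 give

$$
\lim_{\varepsilon\downarrow0}\ \lim_{K\to\infty}\ \lim_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{\boldsymbol\mu,\ \text{radial law}}\ \sup_{\tilde{\boldsymbol\Sigma}\in\mathcal A_{K,\varepsilon}}\frac{\mathbb E(\hat\gamma-\tilde\gamma)^2}{\sigma^2(\boldsymbol\Sigma)}=1, \tag{15}
$$

where the limit in $n$ may be read as either $\liminf$ or $\limsup$. The estimator (11) attains (15). The value is the same if the center is known and the radial law is any known compound Gaussian one.

Likewise, Theorems 3 and 4 show that $V(f)$ is the exact local minimax risk of $\theta_f$ under (R1) and (R2). It is attained when $q$ grows sufficiently slowly.

## V. Examples

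### A. AR(1) and constant correlation matrices

For $(\boldsymbol\Sigma)_{ij}=\varrho^{|i-j|}$ and $p\to\infty$, the limiting moments are $\gamma=(1+\varrho^2)/(1-\varrho^2)$, $\gamma_3=(3\gamma^2-1)/2$ and $\gamma_4=(5\gamma^3-3\gamma)/2$. Hence

$$
\sigma^2\sim\frac{4\gamma(\gamma^2-1)}{np}+\frac{4\gamma^2}{n^2}.
$$

For $\varrho=0.4$ and $p/n=5$, one of the settings in [1], this is about $8.6$ times the Cramér–Rao bound.

For $\boldsymbol\Sigma=(1-\varrho)\mathbf I+\varrho\mathbf 1\mathbf 1^\top$ with $0<\varrho<1$, we have $\gamma/p\to\varrho^2$ and $v\to\varrho^4(1-\varrho)^2$. Condition (A) holds, and the minimax relative mean squared error is asymptotically $8(1-\varrho)^2/n$. By contrast, Ell1 is inconsistent here even with a known center. Divided by $p$, it converges to

$$
\Big(\mathbb E\frac{\varrho Z^2}{\varrho Z^2+1-\varrho}\Big)^2<\varrho^2,\qquad Z\sim\mathcal N(0,1).
$$

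### B. The shrinkage parameter

Since $\mathbf J\mathbf 1=\mathbf 0$, we have $\sqrt v\le\rho_1\sqrt{(\gamma-1)/p}$. Also $p\rho_1\le1+\sqrt{p(\gamma-1)}$. Therefore

$$
\sigma\le C\,(p^{-1}+n^{-1/2})\,(\gamma-1+p/n).
$$

For a given $\kappa\ge0$, (2) has the form $(\gamma-1)/\{a(\gamma-1)+b\}$ with $a\ge1$ and $b/a\ge p/(2n)$. Clip $\hat\gamma$ to $[1,p]$. As $n,p\to\infty$, Theorem 4 gives

$$
\beta_o(\hat\gamma)-\beta_o(\gamma)=(1+o_P(1))\,\beta_o'(\gamma)(\hat\gamma-\gamma),\qquad\beta_o'(\gamma)\sigma\to0,
$$

uniformly over all scatter matrices, centers and radial laws. So, for given $\kappa$, the plug-in shrinkage weight is consistent in every such regime, and (3) governs its first-order error.

## VI. Conclusion

We have found the exact local minimax risk of the sphericity as $n,p\to\infty$ under (A), and of polynomial spectral functionals under (R1) and (R2). In these settings, an unknown center and arbitrarily heavy tails cause no asymptotic loss relative to Gaussian sampling. Theorem 2 also shows that regular estimators based on linear spectral statistics are efficient, even when their variance exceeds the Cramér–Rao bound.

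The results have three limitations. When (A) fails, we prove an upper bound of $(2+o(1))\sigma^2$ but no exact constant. For a known radial law, the lower bounds assume a compound Gaussian distribution; some restriction is needed, since $p(p+1)/2$ points on a centered ellipsoid determine it. Finally, the block construction is designed for the asymptotic statement. We have not quantified $n_0(q)$ and make no claim about its performance in small samples.
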